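\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ELPP}{\ensuremath{\mathcal{EL}^{++}}}
\newcommand{\PSAT}{\mathrm{PSAT}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fB}{\mathfrak{B}}

\title{Classifying Probabilistic Satisfiability in Description Logic EL++\\ over a Fixed CBox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Satisfiability of EL++ knowledge bases with linear constraints on the probability of axioms is known to be NP-complete. We refine this theorem by fixing the CBox, a finite vocabulary for certain assertions and another for uncertain ones, and determining which complexities arise. Up to polynomial-time Turing reductions, they are exactly those of the 0--1 linear optimization problems whose feasible solutions can be recognized in polynomial time. CBoxes with role chains and one nominal produce all of them with a single uncertain concept name. In particular, one fixed CBox gives an NP-complete problem, one gives a problem equivalent to integer factoring and, unless P${}={}$NP, one gives a problem that is neither in P nor NP-hard.

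We then show that this variety depends on roles that are allowed only in certain assertions. Without such roles, a symmetry condition separates two cases. Either satisfiability and exact probabilistic extension are solved by a linear program of quadratic size, or satisfiability is NP-complete already for a single constraint.
\end{abstract}

\section{Introduction}

The description logic \ELPP\ combines conjunction, existential restrictions, nominals and role chains while keeping classical reasoning polynomial~\cite{BBL}. Finger~\cite{Fin}, extending work on probabilistic ABoxes~\cite{FWC}, added linear constraints on the probability of axioms to this logic. He proved that satisfiability becomes NP-complete, and asked for tractable fragments.

His reduction introduces new concept names for every propositional variable. In an application, the terminology is usually written once and only the data grow. The theorem does not tell us what a given terminology costs, and small changes can matter.

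\begin{example}\label{ex:risk}
A hospital traces an infection with one rule: whoever had contact with a person at risk is at risk. Its records about contacts and about who is at risk are unreliable, so it states linear constraints on their probabilities. We will see that these constraints can be checked by a small linear program. If the hospital also declares contact to be transitive, the same task becomes NP-complete.
\end{example}

We study the problem for each fixed CBox, with fixed finite vocabularies for the certain and the uncertain data. There are two results.
\begin{itemize}
\item These problems realize, up to polynomial-time Turing equivalence, \emph{exactly} the 0--1 linear optimization problems with polynomial-time recognizable solutions (Theorem~\ref{th:univ}). The NP-completeness of~\cite{Fin} is recovered as one instance, now with a fixed CBox, one uncertain concept name and one constraint. Unless P${}={}$NP, intermediate problems also occur.
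\item If every role that occurs in the data may also be given a probability, each problem is in P or NP-complete, according to a symmetry condition (Theorem~\ref{th:dich}). The CBox is unrestricted, and concepts may still be confined to certain assertions.
\end{itemize}

Classification ontology by ontology was developed for classical reasoning by Lutz and Wolter~\cite{LW}, who obtained both connections with constraint satisfaction and non-dichotomy results; see also~\cite{BG}. The link between probabilistic satisfiability and weighted optimization goes back to~\cite{GKP}. The closest dichotomies concern finite-valued constraint problems on finite domains~\cite{TZ}, and the resilience, under bag semantics, of acyclic conjunctive queries, two-way regular path queries~\cite{BSL} and digraph queries~\cite{BS}. They do not cover \ELPP, whose role chains describe arbitrary context-free languages. In our dichotomy a finite domain is not given, and most of the work goes into deriving one.

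Section~\ref{sec:prelim} recalls the logic, and Section~\ref{sec:fixed} defines the problems and their linear algebraic form. Sections~\ref{sec:univ} and~\ref{sec:dich} prove the two results. Section~\ref{sec:ext} treats the extension problem, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

As in~\cite{Fin}, we omit concrete domains. \emph{Concepts} are built from $\top$, $\bot$, concept names and nominals $\{a\}$ by $C\sqcap D$ and $\exists r.C$. An \emph{axiom} has the form $C\sqsubseteq D$, and a \emph{role inclusion} (RI) has the form $r_1\circ\dots\circ r_k\sqsubseteq r$ with $k\ge1$. A \emph{CBox} is a finite set of axioms and RIs. The semantics is the usual first-order one, and different names may denote the same element. The \emph{assertions} $C(a)$ and $r(a,b)$ abbreviate $\{a\}\sqsubseteq C$ and $\{a\}\sqsubseteq\exists r.\{b\}$. Consistency of a CBox is decidable in polynomial time~\cite{BBL}.

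Read each RI as a production $r\to r_1\cdots r_k$, and let $L(t)$ be the set of words derivable from the role $t$, including $t$ itself. Closing a set of edges under the RIs puts into $t$ exactly the pairs joined by a walk labelled in $L(t)$. Any context-free grammar without empty productions can be written as RIs, with fresh roles as nonterminals.

A \emph{PBox} is a finite set of constraints $\sum_i b_iP(\xi_i)\bowtie q$, where the $\xi_i$ are axioms, $b_i,q\in\mathbb Q$ and ${\bowtie}\in\{\le,\ge,=\}$. A CBox and a PBox are \emph{satisfiable} if the constraints hold under some probability distribution on finitely many models of the CBox.

\section{Probabilistic Constraints over a Fixed CBox}\label{sec:fixed}

\subsection{Settings}

\begin{definition}
A \emph{setting} $\cS=\langle\cC,\Sigma_c,\Sigma_u\rangle$ consists of a consistent CBox, a finite set $\Sigma_c$ of concepts and role names, and a finite nonempty set $\Sigma_u$ of concepts, role names and axioms, disjoint from $\Sigma_c$. The role names in $\Sigma_c$ are the \emph{certain roles}.

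Let $V$ be a finite nonempty set of individual names not occurring in $\cS$. The \emph{atoms} over $V$ are the assertions $C(a)$ and $r(a,b)$ with $C,r\in\Sigma_u$ and $a,b\in V$, and the axioms in $\Sigma_u$. An input of $\PSAT(\cS)$ consists of $V$, a set $\cA$ of assertions about $V$ formed from $\Sigma_c$, and a PBox on the atoms. The question is whether $\cC\cup\cA$ and the PBox are satisfiable.
\end{definition}

An atom $\xi$ can be made certain by $P(\xi)=1$, so disjointness loses nothing. We regard an axiom of $\Sigma_u$ as a unary atom that ignores its argument.

\subsection{A Linear Algebraic View}

A \emph{column} is the $\{0,1\}$-vector of truth values of the atoms in a model of $\cC\cup\cA$. Let $Q=Q(\cA,V)$ be the convex hull of the columns. An input is satisfiable iff some point of $Q$ obeys the PBox.

A \emph{verifier} is a polynomial-time decidable relation $R(x,z)$ between strings $x$ and vectors $z\in\{0,1\}^{k(x)}$, where $k(x)\ge1$ is computable in unary in polynomial time. The problem $\Opt(R)$ asks, given $x$, an integer vector $w$ and an integer $q$, whether some $z$ satisfies $R(x,z)$ and $w\cdot z\ge q$. With an oracle for it, an optimal $z$ can be found by binary search, after replacing $w_i$ by $2^{k(x)}w_i+2^{i-1}$.

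\begin{lemma}\label{lem:opt}
For every setting, $\PSAT(\cS)$ is in NP and is polynomial-time Turing equivalent to $\Opt(R)$, where $R((\cA,V),z)$ says that $z$ is a column.
\end{lemma}

\begin{proof}
To test whether $z$ is a column, add its true atoms to $\cC\cup\cA$. For each false atom $C\sqsubseteq D$ add $\{b\}\sqsubseteq C\sqcap N$ and $N\sqcap D\sqsubseteq\bot$, with $b$ and $N$ fresh. Then test consistency. Thus $R$ is a verifier, and membership in NP follows from Carath\'eodory's theorem, as in~\cite{Fin}.

A single constraint is satisfiable iff some column obeys it, which gives one reduction. For the other, linear optimization and separation are polynomial-time equivalent for rational polytopes of polynomial vertex complexity~\cite[Theorem~6.4.9]{GLS}. So we can separate over $Q$, hence over its intersection with the PBox, and hence optimize over that intersection or find it empty.
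\end{proof}

\subsection{Symmetry}

Let $\iota$ be an involution of $V$ that preserves $\cA$. It acts on atoms, on columns and on $Q$. An atom is \emph{free} unless it is $r(a,\iota a)$ with $\iota a\ne a$. A column is \emph{symmetric} if it gives the same value to $\xi$ and $\iota\xi$ for every free atom $\xi$.

\begin{definition}
A setting without certain roles is \emph{symmetrizable} if, for all $V$, $\cA$ and $\iota$, every $\iota$-invariant point of $Q$ is a convex combination of symmetric columns.
\end{definition}

\begin{example}\label{ex:sym}
In Example~\ref{ex:risk} we have $\cC=\{\exists r.A\sqsubseteq A\}$, $\Sigma_c=\varnothing$ and $\Sigma_u=\{A,r\}$. The columns are the $\{0,1\}$-vectors with $z_{r(a,b)}+z_{A(b)}-z_{A(a)}\le1$. Given $z\in Q$, draw $\tau$ uniformly from $[0,1)$. Make $A(a)$ true if $\tau<z_{A(a)}$. Make $r(a,b)$ true if $\tau$ lies in the leftmost set of measure $z_{r(a,b)}$ that avoids $[z_{A(a)},z_{A(b)})$. This gives a random column with mean $z$, which is symmetric when $z$ is invariant. The setting is symmetrizable.

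Now add $r\circ r\sqsubseteq r$, and let $\iota$ exchange $a$ with $a'$ and $b$ with $b'$. Let $z$ describe the strict order $b'<a<b<a'$, with $A$ empty. In $(z+\iota z)/2$ the atoms $r(b',a)$ and $r(b,a')$ have value $1$, loops have value $0$, and $r(a,b)$ has value $1/2$. A symmetric column containing these three atoms has a cycle, hence a loop. This setting is not symmetrizable.
\end{example}

\section{Settings with Certain Roles}\label{sec:univ}

Fix a verifier $R$. We build a CBox that reads Horn programs from the certain data and runs them on the uncertain atoms. The difficulty is that $\PSAT(\cS)$ admits arbitrary data, and unintended inputs must not make it harder than $\Opt(R)$. We use two classical ideas: incorrect machine computations form a context-free language, and a pushdown store can evaluate a polynomial-time computation~\cite{Cook}.

\subsection{Programs and Words}

\begin{lemma}\label{lem:horn}
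From $x$ one can compute in polynomial time a definite propositional Horn program $\Pi_x$ with a letter $\mathit{goal}$ and \emph{input letters} $z_i^0,z_i^1$ for $1\le i\le k(x)$, with the following property. A set of input letters fails to derive $\mathit{goal}$ iff it is a partial assignment that is either not total or satisfies $R(x,\cdot)$.
\end{lemma}

\begin{proof}
Take a NAND circuit for $R(x,\cdot)$, and letters $v^0,v^1$ for each wire $v$. For a gate $y$ with inputs $u,v$ use the rules $y^0\leftarrow u^1,v^1$, $y^1\leftarrow u^0$ and $y^1\leftarrow v^0$. Add the fact $d_0$ and the rules $d_i\leftarrow d_{i-1},z_i^b$ for $b=0,1$. Finally add $\mathit{goal}\leftarrow z_i^0,z_i^1$ for each $i$, and $\mathit{goal}\leftarrow d_{k(x)},\mathit{out}^0$.
\end{proof}

Number the letters, giving $\mathit{goal}$ the number $1$, and write numbers in unary. A \emph{record} consists of $x$, a separator, the rules of $\Pi_x$, and one input letter written as a fact. We call $x$ its \emph{instance}.

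Take a deterministic polynomial-time Turing machine that accepts exactly the records. Call a word \emph{valid} if it lists the configurations of an accepting computation, with every second one reversed. Let $\Lambda$ be the alphabet of these words. A valid word begins with the initial state and a record. Validity can be tested in polynomial time, and a valid word for a given record can be computed in polynomial time. The invalid words form a context-free language~\cite[Section~8.6]{HU}.

Take new symbols $s,m,f,h$. A \emph{block} is a word $s\,u\,m\,h$ with $u\in\Lambda^*$. Consider the following languages.
\begin{itemize}
\item $L_1$ contains the words $s\,u\,m\,v\,f$ with $u,v\in\Lambda^*$ and $u\ne v$.
\item $L_2$ contains the blocks in which $u$ is invalid.
\item $L_3$ contains the concatenations of two blocks whose instances differ.
\item $L_4$ contains the sequences of blocks in which one rule or fact can be chosen from each record so that the choices form a leftmost top-down derivation of $\mathit{goal}$.
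\end{itemize}
For $L_3$ and $L_4$ only the behaviour on valid words matters, and all four can be taken context-free. Inequality of two delimited fields is checked by guessing a position where they differ, or by comparing lengths. For $L_4$, a pushdown automaton keeps the pending letters on its stack, starting with $\mathit{goal}$. In each block it selects a rule, pops its head and pushes its body. It accepts with empty stack.

\subsection{The CBox}

Treat the symbols as role names. Let $\cC$ contain RIs for grammars of $\Lambda^*f$ and $L_1\cup\dots\cup L_4$, with start symbols $g$ and $g'$, and the three axioms
\[
\exists s.\top\sqsubseteq\{o\},\qquad
A\sqcap\exists g.\top\sqsubseteq\exists h.\{o\},\qquad
\exists g'.\top\sqsubseteq\bot .
\]
Put $\Sigma_c=\Lambda\cup\{s,m,f\}$ and $\Sigma_u=\{A\}$.

Given $\cA$ and $V$, let $G$ be the edge-labelled graph obtained by adding a vertex $o$ and merging into it every name with an outgoing $s$-edge. Merged names are equal in every model, so a column can be viewed as a set of vertices. A word $u\in\Lambda^*$ is an \emph{in-word} of a vertex $y$ if a walk labelled $s\,u\,m$ ends at $y$. It is an \emph{out-word} of $y$ if a walk labelled $u\,f$ starts at $y$. Call $y$ \emph{live} if it has both an in-word and an out-word.

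\begin{lemma}\label{lem:cols}
If $G$ has a walk labelled in $L_1$, there are no columns. Otherwise each live vertex $y$ has a unique in-word $u_y$. A set $S$ is then a column iff the words $u_y$ of its live vertices are valid, have a common instance $x$, and carry input letters that together do not derive $\mathit{goal}$ in $\Pi_x$. This condition counts as true when $S$ has no live vertex.
\end{lemma}

\begin{proof}
The first claim follows from the third axiom. If there is no such walk, all in-words of a live vertex equal any one of its out-words.

In a model where $A$ holds on $S$, each live $y\in S$ yields a walk from $o$ to $o$ labelled $s\,u_y\,m\,h$. These walks can be concatenated in any order, with repetitions. If the condition fails, some concatenation is labelled in $L_2$, $L_3$ or $L_4$, contradicting the third axiom.

Conversely, suppose that the condition holds. Interpret $A$ as $S$ in $G$, add an $h$-edge to $o$ from every member of $S$ that has an out-word, and close under the RIs. The first two axioms hold. Every block labelling a walk is $s\,u_y\,m\,h$ for a live $y\in S$. Hence no walk is labelled in $L_1\cup\dots\cup L_4$, and $g'$ is empty.
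\end{proof}

Uniqueness of $u_y$ is what keeps unintended inputs easy: no uncertain atom can switch on two input letters at once.

\begin{theorem}\label{th:univ}
For every verifier $R$ there is a setting $\cS$ with the following properties. Its CBox mentions one individual name, $\Sigma_c$ consists of role names, and $\Sigma_u$ is a single concept name. The problem $\Opt(R)$ many-one reduces to $\PSAT(\cS)$ with a single constraint, and $\PSAT(\cS)$ Turing reduces to $\Opt(R)$, both in polynomial time.

Consequently, the polynomial-time Turing degrees of the problems $\PSAT(\cS)$, over all settings, are exactly those of the problems $\Opt(R)$.
\end{theorem}

\begin{proof}
Use the setting above. Given $(x,w,q)$, put $k=k(x)$ and $M=1+|q|+\sum_i|w_i|$. For each input letter $z_i^b$, take a valid word $u$ for its record with instance $x$, and create a fresh path labelled $s\,u\,m\,u\,f$. Let $y_i^b$ be the vertex reached by the $m$-edge. Impose
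\[
\sum_{i,b}(M+b\,w_i)\,P(A(y_i^b))\ \ge\ kM+q .
\]
By Lemmas~\ref{lem:horn} and~\ref{lem:cols}, the columns restrict on these vertices to the non-total assignments and the solutions of $R(x,\cdot)$. The former miss the bound. A solution $z$ meets it iff $w\cdot z\ge q$.

For the other reduction, Lemma~\ref{lem:opt} shows that it suffices to maximize a linear function over the columns of an arbitrary input. Compute $G$, adding up the weights of merged names, and test whether there are columns at all. Find the live vertices and their words by graph search. Columns are closed under subsets, so discard the vertices of negative weight, and also the live vertices with invalid words. Select all remaining vertices that are not live.

Now try each instance $x$ that occurs among the remaining words. Give each input letter of $\Pi_x$ the total weight of the vertices carrying it, possibly zero. A best non-total assignment takes the heavier letter for every $i$ and drops the lightest of these. A best total solution, if there is one, is found with the oracle for $\Opt(R)$. The best of all these candidates gives an optimal column.

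The last assertion follows with Lemma~\ref{lem:opt}.
\end{proof}

\begin{corollary}
Among the settings of Theorem~\ref{th:univ}, one is NP-complete and one is polynomial-time Turing equivalent to integer factoring. If P${}\ne{}$NP, one is neither in P nor NP-hard, even under Turing reductions.
\end{corollary}

\begin{proof}
For the first, let $R(x,z)$ say that $z$ satisfies the formula $x$. For the second, let it say that $z$ is the sorted list of prime factors of $x$, in a fixed padded format. This is a verifier by~\cite{AKS}, and $z$ is unique.

For the third we follow Ladner~\cite{Lad}. Enumerate the clocked polynomial-time oracle machines $M_0,M_1,\dots$. Let $R(x,z)$ hold if $z$ satisfies $x$ and $e(|x|)$ is even, where $e(0)=0$ and $e(n+1)$ is defined as follows. Search exhaustively for $n$ steps, using only values of $e$ already computed. If $e(n)=2i$, search for an input on which $M_i$ with empty oracle disagrees with $\Opt(R)$. If $e(n)=2i+1$, search for an input on which $M_i$ with oracle $\Opt(R)$ disagrees with SAT. Put $e(n+1)=e(n)+1$ if the search succeeds, and $e(n+1)=e(n)$ otherwise. Then $R$ is a verifier.

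If $e$ stops at an even value, $\Opt(R)$ is both NP-hard and in P. If it stops at an odd value, only finitely many $x$ have solutions, so $\Opt(R)$ is in P, and SAT reduces to it. Both cases give P${}={}$NP. Hence $e$ is unbounded and every machine fails at both tasks.
\end{proof}

\section{Settings without Certain Roles}\label{sec:dich}

In this section $\Sigma_c$ contains only concepts. The set of concepts that $\cA$ asserts of a name is its \emph{label}. We treat the label as part of the name: interpretations must respect labels, and all maps between names preserve them.

A \emph{literal} is an atom or its negation. We write literals as $\theta(x)$ or $\alpha(x,y)$, where the symbol records the predicate, the sign, the direction and the labels of the arguments. There are finitely many symbols, and $\alpha^-(y,x)$ is the same literal as $\alpha(x,y)$.

A \emph{structure} is a set of labelled names with a set of literals on them. It is \emph{consistent} if it holds in a model of $\cC$. It \emph{maps to} another structure if some map of names sends literals to literals. A structure that maps to a consistent one is consistent, and first-order compactness applies. \emph{Trees} and \emph{forests} are structures whose binary literals form such graphs, without loops or parallel edges. They are finite unless stated otherwise.

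\subsection{Hardness}

\begin{lemma}\label{lem:hard}
If $\cS$ is not symmetrizable, then $\PSAT(\cS)$ is NP-hard, even for a single constraint.
\end{lemma}

\begin{proof}
\emph{The gadget.} Let $V,\cA,\iota$ witness the failure. The invariant points of $Q$ form a polytope with a vertex $z^*$ that is not a convex combination of symmetric columns. Choose an invariant integer vector $w$ for which $z^*$ is the only maximum in that polytope. A column $z$ has the maximal weight $w^*$ iff $(z+\iota z)/2=z^*$. Such a column is not symmetric, so $z^*_\xi=1/2$ for some free atom $\xi$. Hence every column of weight $w^*$ satisfies exactly one of $\xi$ and $\iota\xi$. Let $Y$ be the set of names in $\xi$ that $\iota$ moves. As $\xi$ is free, $Y\cap\iota Y=\varnothing$.

\emph{Distances.} A \emph{frame} is a model of $\cC$ in which all labels of $V$ are inhabited, together with values for the names fixed by $\iota$. Its \emph{points} are the assignments of elements to $Y$. For points $a,b$, let $J(a,b)$ be the least value of $w^*-w\cdot z$ over the columns obtained by sending $y$ to $a(y)$ and $\iota y$ to $b(y)$ for $y\in Y$, and the other moved names anywhere. The function $J$ is symmetric and has non-negative integer values. If $J(a,b)=0$, then $\xi$ has different truth values at $a$ and $b$.

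View the points as a complete graph with loops and edge costs $J$. Let $d_0(a,b)$ and $d_1(a,b)$ be the least costs of walks of even and of odd length. Call a point \emph{good} if it lies on an edge of cost $0$. Let $\delta$ be the minimum of $d_1(a,a)$ over all frames and good points. The edges of cost $0$ form a bipartite graph, so $\delta\ge1$. Note that $d_0(a,b)+d_1(a,b)\ge\delta$ whenever $a$ is good.

Let $\varepsilon$ be the minimum of $d_0(a,b)$ over all frames and good points with
\begin{equation}\label{eq:pair}
d_0(a,b)>0,\qquad d_0(a,b)+d_1(a,b)=\delta .
\end{equation}
Such pairs exist: take $a$ with $d_1(a,a)=\delta$ and $b$ with $J(a,b)=0$. Fix a frame and points $a_0,a_1$ attaining $\varepsilon$. Then $d_1(a_0,a_1)=\delta-\varepsilon$ and $d_1(a_i,a_i)=\delta$. By repeating edges of cost $0$, we find an even $N\ge2$ such that all $d_0(a_i,a_j)$ are attained by walks of length $N$, and all $d_1(a_i,a_j)$ by walks of length $N+1$.

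\emph{The reduction.} Let a graph $G$ with $n$ vertices and $e$ edges, and a bound $\kappa$, be an instance of \textsc{Max-Cut}. Add two \emph{anchors}, joined by a path of length $N$ and a path of length $N+1$. Join each vertex of $G$ to each anchor by a path of length $N$. Replace each edge of $G$ by a path of length $N+1$. Attach a pendant edge to both anchors and to every vertex of $G$.

Give each node of this graph a copy of $Y$. Give each edge a copy of $V$, in which $Y$ and $\iota Y$ are the copies at its ends, the fixed names are shared by all edges, and the other names are fresh. A model determines a frame, a point at each node, and a cost $w^*-w\cdot z\ge J$ on each edge. Define three affine functions of its column.
\begin{itemize}
\item $f_1$ is the cost of the pendant edges, plus the number of atoms along the two paths between the anchors whose values differ from those on fixed optimal walks from $a_0$ to $a_1$.
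\item $f_2$ is the cost of the paths from vertices of $G$ to the anchors, minus $\varepsilon n$.
\item $f_3$ is the cost of the paths that replace the edges of $G$.
\end{itemize}
Given a cut with $c$ edges, place its sides at $a_0$ and $a_1$ and use optimal walks. This gives $f_1=f_2=0$ and $f_3=\delta e-\varepsilon c$.

Conversely, suppose $f_1=0$. The anchors are at good points $b_0,b_1$ with $d_0\le\varepsilon$ and $d_1\le\delta-\varepsilon$, so both bounds are equalities. Hence $f_2\ge0$. Suppose also $f_2=0$. Then each vertex of $G$ is at a good point $b$ with $d_0(b_0,b)+d_0(b,b_1)=\varepsilon$, and
\[
\delta\le d_0(b_0,b)+d_1(b_0,b)\le d_0(b_0,b)+d_0(b,b_1)+d_1(b_1,b_0)=\delta .
\]
So either $d_0(b_0,b)=0$, or the pair $b_0,b$ satisfies~\eqref{eq:pair}. In the second case minimality of $\varepsilon$ gives $d_0(b,b_1)=0$. This defines a cut of $G$, with $c$ edges say. The path of an uncut edge costs at least $\delta$, and that of a cut edge at least $\delta-\varepsilon$. Thus $f_3\ge\delta e-\varepsilon c$.

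Let $M$ be a polynomially bounded integer that exceeds $|f_2|+f_3+|\delta e-\varepsilon\kappa|$ on all columns. The single constraint $M^2f_1+Mf_2+f_3\le\delta e-\varepsilon\kappa$ is satisfiable iff $G$ has a cut with at least $\kappa$ edges.
\end{proof}

\subsection{Sources of Inconsistency}

A \emph{violation} in a structure is a literal $\neg t(x,y)$ together with a walk of positive role literals from $x$ to $y$ labelled in $L(t)$. A structure is \emph{coherent} if it has no violation whose walk has length one. The next lemma uses the power-set construction familiar from tree duality~\cite{FV}.

\begin{lemma}\label{lem:obs}
A structure $H$ is consistent iff it has no violation and every forest that maps to it is consistent.
\end{lemma}

\begin{proof}
Only sufficiency needs proof. Unravel $H$ into the infinite forest of all finite walks along its binary literals, in either direction. By compactness this forest holds in a model $\mathcal I$ of $\cC$. Let $X_x$ be the set of elements denoted by the walks that end at $x$.

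For nonempty sets $X,X'$ of elements, write $r(X,X')$ if every member of $X$ has an $r$-successor in $X'$ and every member of $X'$ has an $r$-predecessor in $X$. These relations satisfy the RIs. They include $r(X_x,X_y)$ for each positive literal $r(x,y)$ of $H$.

We define an interpretation $\mathcal J$. Its elements are the nonempty sets $X$, and the names $x$ with $|X_x|\ge2$. Any other name $x$ denotes the singleton $X_x$, and an individual name $o$ of $\cS$ denotes $\{o^{\mathcal I}\}$. Put $\pi(X)=X$ and $\pi(x)=X_x$. A concept name $A$ holds at $d$ iff $\pi(d)\subseteq A^{\mathcal I}$. Draw a \emph{basic} $r$-edge from $d$ to $d'$ if $r(\pi(d),\pi(d'))$ and one of the following holds: $d'$ is a set, $\pi(d)$ is a singleton, or $r(d,d')$ is a literal of $H$. Close under the RIs. Every $r$-edge of $\mathcal J$ still satisfies $r(\pi(d),\pi(d'))$.

By induction on $C$, we have $d\in C^{\mathcal J}$ iff $\pi(d)\subseteq C^{\mathcal I}$. For nominals, use that a singleton has only one preimage under $\pi$. For $\exists r.C$, one direction follows from the property of edges just noted. For the other, choose an $r$-successor in $C^{\mathcal I}$ for each member of $\pi(d)$; there is a basic edge from $d$ to the set of these. Hence $\mathcal I$ and $\mathcal J$ satisfy the same axioms over the names of $\cS$, and $\mathcal J$ is a model of $\cC$. It satisfies the labels, the unary literals and the positive role literals of $H$.

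Suppose that a literal $\neg t(x,y)$ of $H$ fails in $\mathcal J$. Then a walk of basic edges labelled in $L(t)$ leads from $x$ to $y$. If it visits a singleton, then $X_x\times X_y\subseteq t^{\mathcal I}$, contrary to the copy of $\neg t(x,y)$ in the unravelling. Otherwise, reading backwards from $y$, all its edges are literals of $H$. This is a violation.
\end{proof}

\subsection{Random Midpoints}

From here until Theorem~\ref{th:dich}, assume that $\cS$ is symmetrizable.

We work in existentially closed structures. Call a countable consistent structure $\fB$, with set of names $B$, \emph{generic} if the following holds. Whenever $H$ is finite and $\fB\cup H$ is consistent, $H$ maps to $\fB$ by a map that fixes the names in $B$ and is injective on the others. Every countable consistent structure extends to a generic one: go through all finite $H$, including those over names added earlier, and add a fresh copy of $H$ whenever this keeps consistency.

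A generic $\fB$ decides every atom over $B$. A \emph{test} is a condition $\beta(\cdot,z)$ with \emph{parameter} $z\in B$.

\begin{lemma}\label{lem:mid}
For generic $\fB$ there is a random consistent structure, deciding all atoms, on the pairs $[x,x']$ of equally labelled names of $B$. It extends $\fB$ when $[x,x]$ is identified with $x$, and has these properties.
\begin{enumerate}
\item[(M1)] The probability of $\alpha([x,x'],[y,y'])$ is the mean of the truth values of $\alpha(x,y)$ and $\alpha(x',y')$ in $\fB$, and likewise for unary literals.
\item[(M2)] Almost surely, $[x,x']$ and $[x',x]$ pass the same tests.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the pairs over a finite subset of $B$, and let $\iota$ exchange their coordinates. The two projections give two columns with invariant mean. Write this mean as a convex combination of symmetric columns. This gives (M1), and also (M2), since tests are free atoms or their negations. Let the subset grow, and pass to a subsequence along which the joint law of every finite set of atoms converges.
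\end{proof}

We omit ``almost surely'' from now on. Two facts will be used repeatedly. First, by genericity, any finite configuration of literals with parameters in $B$ that occurs with positive probability also occurs in $\fB$. Second, two disjoint events of probability at least $1/2$ are complementary.

A \emph{stub} is a condition $\exists z\,\beta(\cdot,z)$. An \emph{edge set} is a relation
\[
E=\{(x,y): s(x)\wedge\alpha(x,y)\wedge s'(y)\},
\]
where $s$ and $s'$ are conjunctions of unary literals and stubs. We speak of \emph{neighbours} with respect to $E$. By (M1), if $(x,y)$ and $(x',y')$ are in $E$, then $([x,x'],[y,y'])$ satisfies the formula defining $E$.

A \emph{barrier} is a pair of tests $(\beta,\gamma)$ such that no $(x,y)\in E$ has $\beta(x)$ and $\gamma(y)$. Suppose that $\beta(x_1)$ and $\gamma(y_1)$ hold, and that $(x_1,y_0),(x_0,y_1)\in E$. The events $\beta[x_1,x_0]$ and $\gamma[y_0,y_1]$ are disjoint and have probability at least $1/2$, so they are complementary. The first does not depend on $y_0$, and the second does not depend on $x_0$. Thus the event
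\begin{equation}\label{eq:col}
c_{\beta\gamma}(x_1,y_1)\ =\ \beta[x_1,x_0]\ =\ \neg\gamma[y_0,y_1]
\end{equation}
depends on neither. We call it the \emph{colour} of $(x_1,y_1)$ for this barrier. By~\eqref{eq:col}, the colour is unchanged if $x_1$ is replaced by a name that passes $\beta$ and shares a neighbour with $x_1$. The same holds for $y_1$ and $\gamma$.

The next lemma is modelled on the four-legged gadgets of~\cite{AGMM}, and the one after it on the triads of~\cite{FGIM}.

\begin{lemma}\label{lem:opp}
Let $(x,y)\in E$, and let $(\beta,\gamma)$ and $(\beta',\gamma')$ be barriers with $\gamma(y)$ and $\beta'(x)$. Suppose that $x^-$ and $y^-$ have neighbours and satisfy $\beta(x^-)$ and $\gamma'(y^-)$. Then $c_{\beta\gamma}(x^-,y)$ and $c_{\beta'\gamma'}(x,y^-)$ are complementary.
\end{lemma}

\begin{proof}
Put $U=[x^-,x]$ and $W=[y^-,y]$. By~\eqref{eq:col} and (M2), we must show that the events $\beta(U)$ and $\gamma'(W)$ coincide. Both have probability $1/2$.

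Let $y_0$ be a neighbour of $x^-$. Then $[y_0,y]$ is a neighbour of $U$. The events $\alpha(x^-,[y_0,y])$ and $\gamma[y_0,y]$ are disjoint and have probability at least $1/2$. So the former coincides with $\beta(U)$, and on this event $U$ and $x^-$ share a neighbour. Therefore, if $U$ satisfies $\beta$ and finitely many further literals with positive probability, some name of $B$ satisfies them and can replace $x^-$ without changing the colour. The same applies to $W$, $\gamma'$ and $y^-$, and to both sides together.

Among all replacements that keep the colours, choose $x^-$ passing $\beta'$ if possible, and $y^-$ passing $\gamma$ if possible. Subject to this, arrange $\alpha(x^-,y^-)$ if possible.

If $\beta'(x^-)$ holds, then $\beta'(U)$ always holds. If not, the choice of $x^-$ makes $\beta(U)$ and $\beta'(U)$ disjoint, hence complementary. In both cases $\neg\beta(U)$ implies $\beta'(U)$. Likewise $\neg\gamma'(W)$ implies $\gamma(W)$. The two barriers now show that $\beta(U)$ and $\gamma'(W)$ have the same truth value whenever $\alpha(U,W)$ holds.

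If $\alpha(x^-,y^-)$ holds, then $\alpha(U,W)$ always holds and we are done. Otherwise $\alpha(U,W)\wedge\beta(U)\wedge\gamma'(W)$ has probability $0$. Indeed, it would give a replacement satisfying $\alpha$, and keeping $\beta'$ and $\gamma$ if these held. So $\alpha(U,W)$, which has probability at least $1/2$, lies inside both $\neg\beta(U)$ and $\neg\gamma'(W)$. These two events therefore coincide.
\end{proof}

\begin{lemma}\label{lem:helly}
Let $E$ be an edge set. Take finitely many tests with distinct parameters, each applied to one end of an edge, and suppose that the stub of each test is a conjunct of $s$ or $s'$ at that end. If no edge passes all the tests, then there are at most two of them that no edge passes together.
\end{lemma}

\begin{proof}
Suppose that $\beta_1(\cdot,z_1),\dots,\beta_n(\cdot,z_n)$ is a minimal such family with $n\ge3$. Let the edge $e_i$ pass all tests but the $i$th, and form $[e_i,e_j]$ coordinatewise. This pair lies in $E$ and passes every test other than the $i$th and $j$th. It passes exactly one of those two.

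By genericity and compactness, a finite part $\Delta$ of $\fB$ is already inconsistent with the existence of an edge passing all the tests. Let $Z$ be the literals of $\Delta$ that mention $z_1$, read as conditions on $z_1$. As the parameters are distinct, the tests remain jointly impassable when $z_1$ is replaced by any name or pair satisfying $Z$.

Let $u$ be the end of $e_1$ to which the first test applies. It has the corresponding stub. Choose $z'$ with $\beta_1(u,z')$ that satisfies as many conditions of $Z$ as possible. It fails at least one. Put $W=[z',z_1]$, and let $G_1$ be the event $\neg\beta_1(u,W)$, which has probability at most $1/2$. The pair $W$ satisfies every condition of $Z$ that $z'$ satisfies. Each other condition holds with probability $1/2$ and, by the choice of $z'$, implies $G_1$. Hence $G_1$ has probability $1/2$, and $W$ satisfies $Z$ on $G_1$.

For $j\ne1$, the edge $[e_1,e_j]$ always passes $\beta_1(\cdot,W)$. On $G_1$ it must therefore fail the $j$th test. Comparing probabilities, it fails the $j$th test exactly on $G_1$.

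Define $G_i$ in the same way for every $i$. Then $[e_i,e_j]$ fails the $j$th test exactly on $G_i$. By (M2), it fails the $i$th test exactly on $G_j$. So $G_1,G_2,G_3$ are pairwise complementary, which is impossible.
\end{proof}

\subsection{Finite Templates}

\begin{lemma}\label{lem:tree}
A coherent structure $H$ is consistent iff every forest that maps to it is consistent.
\end{lemma}

\begin{proof}
Suppose that all those forests are consistent. By Lemma~\ref{lem:obs} it suffices to exclude a violation with a walk of length at least two. Together with its negative literal, such a violation is a closed walk with symbols $\lambda_0,\dots,\lambda_{m-1}$, where $m\ge3$. No consistent structure has a closed walk with these symbols. Extend them periodically. The infinite path with literals $\lambda_n(p_n,p_{n+1})$, $n\in\mathbb Z$, maps to $H$, so it is consistent by compactness. Extend it to a generic $\fB$.

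The tests $\beta_n=\lambda_{n-1}(p_{n-1},\cdot)$ and $\gamma_n=\lambda_{n+1}(\cdot,p_{n+2-m})$ form a barrier for the set of all $\lambda_n$-edges, because an edge passing both would complete the closed walk. They hold at $p_n$ and $p_{n+1-m}$ respectively. The colour of this pair is
\[
c_n=\beta_n[p_n,p_{n-m}]=\neg\gamma_n[p_{n+1},p_{n+1-m}] .
\]
A single name passing both $\beta_{n+1}$ and $\gamma_n$ would also complete the closed walk. These two tests are therefore complementary at $[p_{n+1},p_{n+1-m}]$, which says that $c_{n+1}=c_n$. But Lemma~\ref{lem:opp}, applied to the edge $(p_0,p_1)$ with $x^-=p_m$ and $y^-=p_{1-m}$, says that $c_m$ and $c_0$ are complementary.
\end{proof}

\begin{lemma}\label{lem:temp}
There are finitely many finite structures $T_i$, and forests $\Phi_i$, with these properties.
\begin{enumerate}
\item[(a)] A structure is consistent iff it is coherent and maps to some $T_i$.
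\item[(b)] $\Phi_i$ maps to $T_i$, and so does every consistent structure containing $\Phi_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{States.} Let $\cT$ be a maximal set of trees whose disjoint union is consistent. It contains every tree that maps to one of its members. For rooted trees, let $t\wedge t'$ be their gluing at the root, and let $\alpha.t$ have a new root joined to the root of $t$ by $\alpha$.

A \emph{state} is a maximal nonempty set of rooted trees, with a common root label, all of whose finite gluings lie in $\cT$. Make the states into a structure $D$. Put $\theta(p)$ if the one-node tree $\theta$ is in $p$. Put $\alpha(p,q)$ if $t\wedge\alpha.t'\in\cT$ for all $t\in p$ and $t'\in q$. We need two facts.
\begin{enumerate}
\item[(i)] If $\alpha(p,q)$ and $t\in q$, then $\alpha.t\in p$. This follows from maximality of $p$.
\item[(ii)] Let $Y$ be nonempty and closed under gluing, with $\alpha.t\in p$ for all $t\in Y$. Then $\alpha(p,q)$ for some state $q\supseteq Y$. Indeed, every finite gluing from $Y\cup\{\alpha^-.t:t\in p\}$ maps to a member of $\cT$, so this set extends to a state.
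\end{enumerate}
By induction, a rooted tree maps to $D$ with its root at $p$ iff it belongs to $p$. So the trees that map to $D$ are exactly those of $\cT$.

\emph{Counting states.} The \emph{sort} of a state consists of its label and the unary literals and stubs it contains. There are finitely many sorts. Fix $\alpha$ and sorts $s,s'$, and consider the $\{0,1\}$-matrix of $\alpha(p,q)$, for $p$ of sort $s$ and $q$ of sort $s'$. We claim that it has at most four distinct nonzero rows.

Otherwise choose five, and finitely many nonzero matrix columns that distinguish them. Create a name $x_p$ for each chosen row and a name $y_q$ for each chosen matrix column, with a literal $\alpha(x_p,y_q)$ for each entry $1$. Attach the trees $s$ and $\alpha.s'$ at each $x_p$, and the trees $s'$ and $\alpha^-.s$ at each $y_q$. For each entry $0$, choose $t\in p$ and $t'\in q$ with $t\wedge\alpha.t'\notin\cT$, and attach them at $x_p$ and $y_q$. Add disjoint copies of all trees of $\cT$. The result is coherent and maps to $D$, so it is consistent by Lemma~\ref{lem:tree}. Extend it to a generic $\fB$. By maximality of $\cT$, no tree outside $\cT$ maps to $\fB$.

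Let $E$ be the edge set given by $s,\alpha,s'$. All $x_p$ and $y_q$ have neighbours. For an entry $0$, choose witnesses in $B$ for the children of the roots of $t$ and $t'$. By genericity they can be taken distinct. They give tests that $x_p$ and $y_q$ pass, but that no edge passes together. By Lemma~\ref{lem:helly}, two of these tests suffice. They lie at different ends, since $x_p$ and $y_q$ have neighbours. So every entry $0$ has a barrier and a colour.

Fix an outcome of the random structure, so that colours become truth values. By Lemma~\ref{lem:opp}, for each entry $1$, every $0$ in its row has the opposite colour to every $0$ in its column. Call a row \emph{mixed} if it has a $0$, and has a $1$ in a column containing a $0$. All zeros of a mixed row have the same colour. Two mixed rows of the same colour are equal, since a column where they differ would give their zeros opposite colours. Any other row either has no $0$, or has its ones exactly in the columns without a $0$. This leaves at most four rows, proving the claim.

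By (i) and (ii), a state is determined by its sort and its rows in these matrices. So $|D|$ has a finite bound independent of $\cT$. As $D$ determines $\cT$, there are only finitely many maximal sets $\cT_i$.

\emph{Templates.} The names of $T_i$ are the nonempty sets of equally labelled states of $\cT_i$. Put $\theta(X)$ if $\theta$ holds throughout $X$. Put $\alpha(X,X')$ if every member of either set is $\alpha$-related, in the appropriate direction, to a member of the other. A tree that maps to $T_i$ also maps to the structure of states, so it lies in $\cT_i$. With Lemma~\ref{lem:tree}, this gives the ``if'' part of (a).

If $H$ is consistent, the trees mapping to it all lie in some $\cT_i$. Send each name $x$ to the set of states that contain all rooted trees mapping to $H$ at $x$. This set is nonempty, and by (ii) we obtain a map to $T_i$. For (b), let $\Phi_i$ consist of one tree from $\cT_i\setminus\cT_j$ for each $j\ne i$.
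\end{proof}

\subsection{The Linear Program}

Fix $T=T_i$. Give non-negative rational weights to the literals on two distinct labelled variables $x,y$, loops excepted. For names $p,q$ of $T$ with those labels, let $\varphi(p,q)$ be the largest weight of a coherent set of these literals that holds in $T$ when $x,y$ are sent to $p,q$. Call $\varphi$ a \emph{gain}. A \emph{sum} is a function $F=\sum_k\varphi_k(u_k,v_k)$ of finitely many labelled variables ranging over $T$, where the $\varphi_k$ are gains.

\begin{lemma}\label{lem:pol}
For each finite set of gains there is a random commutative operation $f$, defined on equally labelled names of $T$ and preserving labels, such that for each of these gains and all arguments
\[
\mathbb E\,\varphi(f(p,p'),f(q,q'))\ \ge\ \tfrac12\bigl(\varphi(p,q)+\varphi(p',q')\bigr).
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $F$ be a sum with $u_k\ne v_k$ for all $k$, and let $g_1,g_2$ maximize it. We show that $F$ has a maximizer whose value at $v$ depends only on the unordered pair $\{g_1(v),g_2(v)\}$, the \emph{class} of $v$.

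For each class create $n$ \emph{sites}. A site consists of two names, exchanged by $\iota$ and marked with the two members of the class, which may be equal. For each pair of distinct sites choose, independently and uniformly, an ordering $(\sigma,\sigma')$ and an index $k$. Call $(\sigma,\sigma')$ a \emph{$k$-link} if the sites belong to the classes of $u_k$ and $v_k$ respectively.

For a fixed label-preserving map $h$ from sites to $T$, compare the average of $\varphi_k(h(\sigma),h(\sigma'))$ over the $k$-links with its average over all pairs of sites from those two classes. By Hoeffding's inequality, they differ by $O(n^{-1/4})$ except with probability $e^{-\Omega(n^{3/2})}$. There are only $2^{O(n)}$ maps $h$. So we can fix the choices to make the difference $o(1)$ for all $h$ and $k$.

For each $k$-link, match the four names into two pairs, one marked $g_1(u_k),g_1(v_k)$ and the other marked $g_2(u_k),g_2(v_k)$. On each pair place a coherent set of literals attaining $\varphi_k$ at its marks. Add $\Phi_i$ on names fixed by $\iota$. This structure is coherent and maps to $T$, so it extends to a column $z$. Take a random symmetric column with mean $(z+\iota z)/2$.

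Keep from that column $\Phi_i$, the unary literals, and the binary literals on matched pairs. Then identify the two names of each site. By symmetry, the result is coherent and every tree mapping to it lifts to the column. By Lemmas~\ref{lem:tree} and~\ref{lem:temp}(b), it maps to $T$, by a random map $h$. On each $k$-link, the expectation of $\varphi_k(h(\sigma),h(\sigma'))$ is at least the mean of the values of the $k$th term under $g_1$ and $g_2$.

Now let each variable $v$ independently choose a uniform site $\sigma_v$ of its class, and put $g(v)=h(\sigma_v)$. Since $u_k\ne v_k$, we get $\mathbb E\,F(g)\ge\max F-o(1)$. As $F$ has finitely many values, $g$ is a maximizer with probability $1-o(1)$. On the other hand, every variable receives the most frequent value of $h$ on its class with probability at least $|T|^{-\ell}$, where $\ell$ is the number of variables. For large $n$ both events occur together.

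\emph{Step 2.} Let $F$ be any sum that is invariant under an involution $\rho$ of its variables. We show that it has a $\rho$-invariant maximizer. Form $F_2$ on the variables $(v,0),(v,1)$ by replacing each term $\varphi(u,v)$ with $\varphi((u,0),(v,1))+\varphi((u,1),(v,0))$. Then $\max F_2\ge2\max F$, and Step~1 applies to $F_2$. This sum is invariant under two commuting involutions, $\rho$ and the exchange of $0$ and $1$. Apply Step~1 to a maximizer and its image under the exchange. Apply it again to the result and its image under $\rho$. We obtain a maximizer invariant under both, which gives the required maximizer of $F$.

\emph{Step 3.} By the minimax theorem, it suffices to satisfy each non-negative rational combination of the stated inequalities by a single commutative operation. Take the pairs $(p,p')$ as variables. For each inequality, include the terms $\varphi((p,p'),(q,q'))+\varphi((p',p),(q',q))$ with its coefficient. By Step~2 this sum has a maximizer invariant under exchanging coordinates, that is, a commutative operation. Comparing its value with that of the first projection gives the combined inequality.
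\end{proof}

We now use a theorem of Kolmogorov, Thapper and \v{Z}ivn\'y~\cite[Theorem~5]{KTZ}. \emph{If finitely many rational-valued functions on a finite domain admit a random commutative operation as in Lemma~\ref{lem:pol}, then the maximum of any sum of them equals the optimum of its basic linear relaxation.} That relaxation has a distribution for each variable and one for each term, with matching marginals.

The theorem covers labelled variables. Take as domain the product, over the labels inhabited in $T$, of the sets of names with that label, and let each function read the relevant coordinates. It also covers the unary functions $\varphi(p,p)$, which inherit the inequality.

\begin{theorem}\label{th:dich}
Let $\cS$ be a setting without certain roles.
\begin{enumerate}
\item If $\cS$ is symmetrizable, then $Q(\cA,V)$ is the projection of a polytope with $O(|V|^2)$ variables and constraints, computable in polynomial time from $\cA$ and $V$. Hence $\PSAT(\cS)$ is in P.
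\item Otherwise $\PSAT(\cS)$ is NP-complete, even for a single constraint.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 2 follows from Lemmas~\ref{lem:opt} and~\ref{lem:hard}. For part 1, the templates $T_i$ are fixed finite objects, which we take disjoint. The program has the following variables.
\begin{itemize}
\item For each $x\in V$, a distribution on pairs $(p,K)$. Here $p$ is a name of some $T_i$ with the label of $x$, and $K$ is a coherent set of literals that holds at $p$ and decides all atoms on $x$ alone.
\item For each two distinct $x,y\in V$, a distribution on triples $(p,q,K)$. Here $p,q$ lie in the same $T_i$ and have the labels of $x,y$, and $K$ is a coherent set of literals that holds at $(p,q)$ and decides all binary atoms between $x$ and $y$.
\end{itemize}
The marginals on $p$ and $q$ are required to agree with the distributions for $x$ and $y$. Project a solution to the vector giving, for each atom, the probability that it belongs to the relevant $K$. By Lemma~\ref{lem:temp}(a), the projection contains every column, and hence $Q$.

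Conversely, consider a rational linear function on the projection. Up to a constant, it is given by non-negative weights on literals. Let $F$ be the sum with one term for the binary literals between each two names, and one term $\varphi(x,x)$ for the literals on each $x$ alone. In the latter, a loop $\pm r(x,x)$ is represented by $\pm r(x,y)$.

In any solution of the program, all names give the same mass to each template. Conditioned on a template $T_i$ of positive mass, the solution has weight at most the optimum of the basic relaxation of $F$ over $T_i$. By Lemma~\ref{lem:pol} and the theorem quoted above, this optimum is $\max F$. That is the weight of a coherent structure mapping to $T_i$, which extends to a column of at least the same weight. So no linear function is larger on the projection than on $Q$, and the two are equal.

To decide $\PSAT(\cS)$, add the PBox to this program.
\end{proof}

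Together with Example~\ref{ex:sym}, this proves both claims of Example~\ref{ex:risk}.

\section{The Probabilistic Extension Problem}\label{sec:ext}

The \emph{extension problem} asks for the least and greatest probability of an axiom that is compatible with a satisfiable input. It is solved in~\cite{Fin} to a prescribed precision, by binary search. For atoms of a fixed setting, exact values cost no more than satisfiability.

\begin{theorem}
For every setting, the exact least and greatest probability of an atom can be computed in polynomial time with an oracle for $\PSAT(\cS)$. For a symmetrizable setting without certain roles, they are the optima of two linear programs with $O(|V|^2)$ variables and constraints besides those of the PBox.
\end{theorem}

\begin{proof}
The two values are the extrema of one coordinate over the intersection of $Q$ with the PBox. The proof of Lemma~\ref{lem:opt} computes them with the oracle, and Theorem~\ref{th:dich} gives the linear programs.
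\end{proof}

\section{Conclusions and Further Work}\label{sec:conc}

Over a fixed CBox, probabilistic \ELPP\ has exactly the polynomial-time Turing degrees of 0--1 linear optimization with polynomial-time recognizable solutions. When no role is confined to certain assertions, only the tractable and the NP-complete cases remain. The symmetry condition then answers the question of tractable fragments raised in~\cite{Fin} for these settings.

Two matters are not settled here. We give no procedure that tests symmetrizability, or that computes the templates from a setting; the linear program is shown to exist for each symmetrizable setting. Also, Theorem~\ref{th:univ} uses a nominal in an essential way, and we do not know whether a dichotomy holds for nominal-free CBoxes with role chains and certain roles.

\end{document}
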